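# Uniformly efficient functional error majorants for lowest order approximations of constrained elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed a posteriori bounds for distributed control of the Poisson equation with tracking in the energy norm. Besides a quadratic term with weight $a>0$, the control cost may contain an arbitrary convex pointwise term, including constraints, which is independent of $x$ on each element of a shape-regular simplicial mesh in $\mathbb R^n$. The control is approximated by any admissible piecewise constant function, and the difference of state and target by any conforming piecewise affine function. We minimize the majorant over an explicit space of dimension $O\big(\sum_T(1+\log_+(h_T/\sqrt a))^n\big)$. Up to oscillation of the desired control, the result is equivalent to the error in state, control and flux, with absolute constants. On meshes with all $h_T\gg\sqrt a$, no fixed linear space of a smaller order of dimension has this property, even for box constraints.

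**AMS subject classifications.** 49M25, 49M29, 65N15, 65N30

## 1. Introduction

The quality of an a posteriori estimate is measured by the ratio of its upper and lower bounds. For optimal control problems this ratio usually deteriorates as the weight $a$ of the control cost tends to zero. This happens in the general residual-based theory of [13]. The recent analysis [9] reduces the growth to $O(a^{-1/2})$ in a suitably rescaled error measure. Robust estimators are known for the related singularly perturbed reaction-diffusion equations and inequalities [1, 22, 24]. They refer to an energy norm which, in our notation, contains $a^{-1/2}$ times the $L_2$ error of the state.

Functional estimates [17, 18] give guaranteed bounds for all conforming approximations. Gaevskaya, Hoppe and Repin [8] applied them to unconstrained distributed control with tracking in the energy norm. They derived two-sided bounds of the cost, a majorant of the control error, and its equivalence to the error in a full primal-dual norm (Corollary 5.2 and Proposition 6.1 of the preprint version). The ratio of their equivalence constants for the squared error grows at least like $a^{-2}$. Box constraints are treated in [18], general convex constraints by Mali [14], and $L_2$ tracking by Wolfmayr [25]. Mali's bounds become exact when their free functions are optimized over infinite-dimensional spaces.

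Convex duality also yields error identities, see [2, 10, 17, 19]. For our problem, the error in such an identity contains a term which equals $\|y-\bar y\|^2/(2a)$ in the unconstrained case. This term is not bounded uniformly in $a$ by the error of the control and the energy error of the state. To remove it, one optimizes a free correction of the state. The works above leave open how rich a finite-dimensional space of corrections must be. Resolving the length $\sqrt a$ everywhere is sufficient, but takes at least of the order of $a^{-n/2}$ unknowns (Remark 4.2).

We answer this question for the piecewise affine and piecewise constant approximations used in [8]. The convex pointwise cost may be chosen freely on each element, and no discrete equation needs to be satisfied. We construct a space of corrections, independent of the data and the constraints, of dimension

$$O\Big(\sum_T\big(1+\log_+(h_T/\sqrt a)\big)^n\Big).$$

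The resulting guaranteed bound $\eta_W$ and the full error $\mathcal E$ satisfy

$$\mathcal E/\sqrt{10}\le\eta_W\le3\mathcal E+3\,\mathrm{osc}_u\qquad\text{for all }a>0,$$

where $\mathrm{osc}_u$ vanishes for a piecewise affine desired control (Theorem 6.1). At the price of a larger constant in the dimension, the lower bound of the optimal cost becomes exact up to any prescribed fraction of the squared error and data oscillation (Theorem 6.3). For $a=0$ and bounded controls there is an additive remainder, on whose size the dimension depends only logarithmically (Proposition 6.2). When all $h_T$ exceed a fixed multiple of $\sqrt a$, the dimension is optimal, including the power of the logarithm (Theorem 7.1).

The proof uses a positive operator that acts within each simplex, reproduces affine functions and has $H^1$ norm close to one. Several of its ingredients are known. Positive interpolation for obstacle problems was introduced in [4], and its limitations at extreme points were found in [16]. Positive operators compatible with the faces of a simplex appear in [11]. Geometric grading is standard for boundary layers [15], as is mollification with a variable radius [3].

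## 2. Problem statement and optimality conditions

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and Friedrichs constant $C_\Omega$. Put $Y_0=H_0^1(\Omega)$, $\mathcal U=L_2(\Omega)$ and $H_{\rm div}=H(\Omega,\operatorname{div})$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\Omega)$, and $\|\cdot\|_\omega$ to $L_2(\omega)$.

**Problem P.** Let $y^d\in Y_0$, $u^d,f\in\mathcal U$ and $a\ge0$. Let $\Psi:\mathcal U\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with bounded domain if $a=0$. Minimize

$$J(y,u)=\tfrac12\|\nabla(y-y^d)\|^2+G(u),\qquad G(u)=\tfrac a2\|u-u^d\|^2+\Psi(u),$$

over $Y_0\times\mathcal U$, subject to $-\Delta y=u+f$.

The problem of [8] is the case $\Psi=0$. We call $u$ *admissible* if $\Psi(u)<\infty$, and write $y_u$ for its exact state. The reduced cost is strictly convex, coercive and lower semicontinuous. Hence there is a unique solution $(\bar y,\bar u)$, with value $\bar J$, and it satisfies $y^d-\bar y\in\partial G(\bar u)$. We refer to [5] for the convex analysis used here.

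Let $G^*$ be the conjugate of $G$. For $y\in L_2(\Omega)$ and admissible $u$, define

$$\mathcal D(y,u)=G(u)+G^*(y^d-y)-(u,y^d-y)\ge0 .$$

The optimality condition and the strong convexity of $G$ give

$$\mathcal D(\bar y,\bar u)=0,\qquad \mathcal D(\bar y,u)\ge\tfrac a2\|u-\bar u\|^2. \tag{2.1}$$

If $\Psi=0$, then $\mathcal D(y,u)=\frac a2\|u-u^d-a^{-1}(y^d-y)\|^2$ and the inequality in (2.1) is an equality.

**LEMMA 2.1.** *If $a>0$, the function $y\mapsto\sqrt{2\mathcal D(y,u)}$ is Lipschitz continuous on $L_2(\Omega)$ with constant $a^{-1/2}$.*

*Proof.* Since $G$ is strongly convex with modulus $a$, the gradient $\mathcal D'$ of $\mathcal D(\cdot,u)$ is Lipschitz with constant $1/a$. Thus

$$0\le2\mathcal D(y+v,u)\le2\mathcal D(y,u)+2(\mathcal D',v)+a^{-1}\|v\|^2 .$$

The choice $v=-a\mathcal D'$ shows that $a\|\mathcal D'\|^2\le2\mathcal D(y,u)$. The right-hand side is therefore at most $(\sqrt{2\mathcal D(y,u)}+a^{-1/2}\|v\|)^2$. □

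## 3. Two-sided estimates for the cost functional

The relations in this section are forms of those in [8, 14, 17]. We derive them for completeness. For $y\in Y_0$ put

$$J^\ominus(y)=\tfrac12\|\nabla y^d\|^2-\tfrac12\|\nabla y\|^2-(f,y^d-y)-G^*(y^d-y).$$

We measure the error of an admissible control by $e(u)=\big(2J(y_u,u)-2\bar J\big)^{1/2}$.

**PROPOSITION 3.1.** *For $y\in Y_0$ and admissible $u$,*

$$e(u)^2=\|\nabla(y_u-\bar y)\|^2+2\mathcal D(\bar y,u), \tag{3.1}$$

$$2\big(\bar J-J^\ominus(y)\big)=\|\nabla(y-\bar y)\|^2+2\mathcal D(y,\bar u), \tag{3.2}$$

$$e(u)^2+2\big(\bar J-J^\ominus(y)\big)=\|\nabla(y_u-y)\|^2+2\mathcal D(y,u). \tag{3.3}$$

*Proof.* Expand the tracking term around $y$ and use $(\nabla y_u,\nabla(y-y^d))=(u+f,y-y^d)$. This gives

$$J(y_u,u)=J^\ominus(y)+\tfrac12\|\nabla(y_u-y)\|^2+\mathcal D(y,u),$$

which is (3.3). Inserting $(\bar y,\bar u)$ shows $J^\ominus(\bar y)=\bar J$. Inserting only $y=\bar y$, or only $u=\bar u$, gives (3.1) and (3.2). □

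For $\Psi=0$, the quantity $e(u)^2/2$ is the squared error in the combined norm of [8]. In general it dominates that quantity, by (2.1).

Given $\tau\in H_{\rm div}$, let $R$ be a number with $|(\operatorname{div}\tau+u+f,v)|\le R\|\nabla v\|$ for all $v\in Y_0$. One may always take

$$R=C_\Omega\|\operatorname{div}\tau+u+f\|=C_\Omega\|\operatorname{div}(\tau-\nabla\bar y)+u-\bar u\| . \tag{3.4}$$

Testing the state equation with $y_u-y$ gives the usual bound

$$\|\nabla(y_u-y)\|\le m:=\|\tau-\nabla y\|+R. \tag{3.5}$$

**COROLLARY 3.2.** *With the majorant $\mathcal M(y,u,\tau)=\frac12m^2+\mathcal D(y,u)$,*

$$J^\ominus(y)\le\bar J\le J(y_u,u)\le J^\ominus(y)+\mathcal M(y,u,\tau).$$

## 4. A posteriori estimates for conforming approximations

Fix $y\in Y_0$, an admissible $u$ and $\tau\in H_{\rm div}$. The error of the pair $(y,u)$ and the full error are defined by

$$E^2=e(u)^2+\|\nabla(y-\bar y)\|^2,\qquad \mathcal E^2=E^2+\|\tau-\nabla\bar y\|^2+R^2 .$$

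*Remark 4.1.* For $\Psi=0$, fixed $a$ and the choice (3.4), $\mathcal E$ is equivalent to the full norm of [8] supplemented by the energy error of $y$. Some such supplement is needed in [8, Proposition 6.1] as well. Indeed, the majorant is positive for $u=\bar u$, $\tau=\nabla\bar y$ and $y\ne\bar y$.

For a closed subspace $W\subset Y_0$ of corrections, put

$$Q(w)^2=\|\nabla w\|^2+2\mathcal D(y+w,u),\qquad d_W=\min_{w\in W}Q(w),\qquad\eta_W=d_W+m .$$

**PROPOSITION 4.1.** *For every $w\in Y_0$,*

$$e(u)\le Q(w)+m,\qquad\mathcal E\le\sqrt{10}\,\big(Q(w)+m\big). \tag{4.1}$$

*Conversely,*

$$d_{Y_0}\le Q(\bar y-y)\le\min\{E,\ e(u)+m\},\qquad m\le\sqrt3\,\mathcal E. \tag{4.2}$$

*Proof.* Apply (3.3) to $y+w$ and drop the term (3.2), which is nonnegative. The triangle inequality and (3.5) give the first bound in (4.1).

Let $\nabla v$ be the orthogonal projection of $\tau$ onto $\nabla Y_0$. Then $\|\tau-\nabla v\|\le\|\tau-\nabla y\|$ and $\|\nabla(v-y_u)\|\le R$, so $\|\tau-\nabla y_u\|\le m$. By (3.1), both $\|\nabla(y-\bar y)\|$ and $\|\tau-\nabla\bar y\|$ are at most $m+e(u)\le2(Q(w)+m)$. Since $R\le m$, the second bound follows.

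The first part of (4.2) follows from $Q(\bar y-y)^2=\|\nabla(\bar y-y)\|^2+2\mathcal D(\bar y,u)$, (3.1) and (3.5). The second follows from $m\le\|\tau-\nabla\bar y\|+\|\nabla(y-\bar y)\|+R$. □

Thus $\eta_{Y_0}$ is equivalent to $\mathcal E$ with absolute constants, for all conforming approximations and all $\Psi$. It remains to compare $d_{Y_0}$ with a computable $d_W$.

*Remark 4.2.* Let $a>0$, let $v_W$ be the Ritz projection of $v$ onto $W$, and let $\kappa_W$ be the best constant in $\|v-v_W\|\le\kappa_W\|\nabla v\|$. Lemma 2.1 gives

$$d_W\le(1+\kappa_W/\sqrt a)\,d_{Y_0}.$$

For $W=\{0\}$ this extends the equivalence of [8] to every $\Psi$, with a ratio $O(a^{-1})$ for the squared error. However, $\kappa_W^{-2}$ is at most the Dirichlet eigenvalue with index $\dim W+1$. By Weyl's law, this argument gives uniform constants only if $\dim W$ is at least of order $a^{-n/2}$.

## 5. The space of corrections and its properties

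From now on $\Omega$ is a Lipschitz polyhedron and $\mathcal T$ is a conforming, shape-regular mesh of closed simplices $T$ with diameters $h_T$. For a vertex $z$, let $\phi_z$ be its hat function, $\omega_z$ the support of $\phi_z$, and $h_z=\max_{T\ni z}h_T$. Let $Y_h\subset Y_0$ consist of the continuous piecewise affine functions, and $\mathcal U_h$ of the piecewise constant functions.

*The constants $c,C>0$ depend only on $n$, $\Omega$ and the shape regularity of $\mathcal T$.*

### 5.1. Definition of the space

Let $0<\varepsilon\le1/4$, $\delta>0$ and $q=\exp(\varepsilon^2)$. For a vertex $z$, let $\theta_z$ be the largest integer power of $q$ with

$$\theta_z\le\big(\mathrm e^{-1/\varepsilon}\min\{1,\delta/h_z\}\big)^{n+2}.$$

Let $S_z$ be the space of continuous piecewise affine functions on $[0,1]$ with the knots $0,\theta_z,q\theta_z,q^2\theta_z,\dots,1$.

We define $W(\varepsilon,\delta)$ as the space of continuous functions in $Y_0$ whose restriction to each $T$ is a linear combination of products

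$$\prod_{z\text{ vertex of }T}b_z(\phi_z(x)),\qquad b_z\in S_z .$$

These functions are piecewise polynomials on a partition that is geometrically graded towards all faces. Clearly $Y_h\subset W(\varepsilon,\delta)$.

**LEMMA 5.1.** *There holds*

$$\dim W(\varepsilon,\delta)\le C\varepsilon^{-3n-2}\sum_T\big(1+\log_+(h_T/\delta)\big)^n.$$

*Proof.* We have $\dim S_z\le C\varepsilon^{-3}(1+\log_+(h_z/\delta))$. Use the nodal bases of the $S_z$. At each point of $T$, some barycentric coordinate is at least $1/(n+1)$. A product that does not vanish on $T$ therefore has a factor whose support meets $[1/(n+1),1]$. There are at most $C\varepsilon^{-2}$ choices for this factor, and $n$ factors remain. □

### 5.2. A positive operator on a simplex

We begin on the half-line. Put

$$Ag(t)=\frac1{2\varepsilon}\int_{1-\varepsilon}^{1+\varepsilon}g(t\xi)\,d\xi .$$

Let $Kg$ be the piecewise affine interpolant of $Ag$ at the knots $q^k$, $k\in\mathbb Z$. Let $K_zg$ be its interpolant at $0$ and the knots $q^k\ge\theta_z$. Both operators are positive, reproduce affine functions and do not increase Lipschitz constants. Moreover,

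$$K_zg(0)=g(0),\qquad K_zg=Kg\ \text{ on }[\theta_z,\infty). \tag{5.1}$$

For Lipschitz $g$ we have $(Kg)'=K'g'$. Here $K'g$ is, on each knot interval, the mean value of

$$t\mapsto\frac1{2\varepsilon}\int_{1-\varepsilon}^{1+\varepsilon}\xi\,g(t\xi)\,d\xi .$$

The operator $K'$ is positive and $K'1=1$.

Fix $t>0$ and put $\varepsilon'=\varepsilon+2\varepsilon^2$. Both $Kg(t)$ and $K'g(t)$ are mixtures of weighted means of $g$ over intervals $t'[1-\varepsilon,1+\varepsilon]$ with $t/q\le t'\le qt$. These intervals lie in $t[1-\varepsilon',1+\varepsilon']$. Relative to the uniform distribution on the latter interval, each of the means has a density of at most $q(1+\varepsilon)\varepsilon'/\varepsilon$. Hence both values have the form

$$\frac1{2\varepsilon'}\int_{1-\varepsilon'}^{1+\varepsilon'}\varrho(t,\xi)\,g(t\xi)\,d\xi,\qquad0\le\varrho\le1+C\varepsilon, \tag{5.2}$$

where $\varrho(t,\cdot)$ has mean value one.

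Now let $T$ have the vertices $z_0,\dots,z_n$ and barycentric coordinates $\phi=(\phi_0,\dots,\phi_n)$. A function $v$ on $T$ is extended homogeneously to $[0,\infty)^{n+1}$ by

$$V(s)=|s|\,v(X(s)),\qquad|s|=\sum_is_i,\qquad X(s)=|s|^{-1}\sum_is_iz_i,$$

with $V(0)=0$. We define

$$Pv(x)=(K\otimes\dots\otimes K)V(\phi(x)),\qquad P_*v(x)=(K_{z_0}\otimes\dots\otimes K_{z_n})V(\phi(x)).$$

The operator $P$ acts on $L_1(T)$, and $P_*$ on continuous functions.

**LEMMA 5.2.** *The operators $P$ and $P_*$ are positive and reproduce affine functions. Furthermore:*

*(i) If $D:\mathbb R\to[0,\infty)$ is convex, $\chi$ is affine and $v\in L_2(T)$, then*

$$\int_TD(\chi-Pv)\,dx\le(1+C\varepsilon)\int_TD(\chi-v)\,dx.$$

*In particular, $\|Pv\|_T\le C\|v\|_T$.*

*(ii) If $v\in H^1(T)$, then $\|Pv-v\|_T\le C\varepsilon h_T\|\nabla v\|_T$.*

*(iii) If $v$ is Lipschitz, then $\|\nabla Pv\|_T\le(1+C\sqrt\varepsilon)\|\nabla v\|_T$.*

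*(iv) If $v$ is Lipschitz, then*

$$\|\nabla(P_*v-Pv)\|_T^2+h_T^{-2}\|P_*v-Pv\|_T^2\le C|T|\max_i\theta_{z_i}\,\|\nabla v\|_{L_\infty(T)}^2 .$$

*Proof.* Positivity is clear. If $v$ is affine, then $V(s)=\sum_is_iv(z_i)$, and this function is reproduced by both tensor products.

Let $\langle\cdot\rangle$ denote the mean over $\xi\in[1-\varepsilon',1+\varepsilon']^{n+1}$. The projective map

$$\Phi_\xi(x)=X(\xi_0\phi_0(x),\dots,\xi_n\phi_n(x))$$

is a bijection of $T$ with Jacobian determinant $\prod_i\xi_i/(\xi\cdot\phi)^{n+1}$. Therefore

$$\int_Tg\circ\Phi_\xi\,dx\le(1+C\varepsilon)\int_Tg\,dx\qquad\text{for }g\ge0. \tag{5.3}$$

By (5.2) and $P1=1$, there is a weight $\varrho(x,\xi)$, which includes the factor $\xi\cdot\phi(x)$, such that

$$Pv=\langle\varrho\;v\circ\Phi_\xi\rangle,\qquad0\le\varrho\le1+C\varepsilon,\qquad\langle\varrho\rangle=1. \tag{5.4}$$

(i) Jensen's inequality gives $D(\chi-Pv)=D(P(\chi-v))\le P\big(D(\chi-v)\big)$. Integrate and use (5.4) and (5.3).

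(ii) By (5.4), $|Pv-v|\le C\langle|v\circ\Phi_\xi-v|\rangle$. The path $t\mapsto\Phi_{\mathbf 1+t(\xi-\mathbf 1)}(x)$, $0\le t\le1$, joins $x$ to $\Phi_\xi(x)$ with speed at most $C\varepsilon h_T$. For smooth $v$, integrate $\nabla v$ along it and apply (5.3) for each $t$. The general case follows by density.

(iii) Subtracting a constant, we may assume that $v$ has mean zero. Put $v_i(x)=v(x)+\nabla v(x)\cdot(z_i-x)$. Direct differentiation and the Poincaré inequality give

$$\partial_iV=v_i\circ X,\qquad\sum_iv_i\nabla\phi_i=\nabla v,\qquad\|v_i\|_T\le Ch_T\|\nabla v\|_T .$$

Differentiation of the tensor product in the variable $s_i$ replaces its $i$th factor by $K'$ and $V$ by $\partial_iV$. By (5.2), there are weights $0\le\varrho_i\le1+C\varepsilon$ with $\langle\varrho_i\rangle=1$ such that, almost everywhere in $T$,

$$\nabla Pv=\sum_i\langle\varrho_i\,v_i\circ\Phi_\xi\rangle\nabla\phi_i=\langle(\nabla v)\circ\Phi_\xi\rangle+\sum_i\langle(\varrho_i-1)\,v_i\circ\Phi_\xi\rangle\nabla\phi_i .$$

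By (5.3), the first term on the right has norm at most $(1+C\varepsilon)\|\nabla v\|_T$. Also $\langle(\varrho_i-1)^2\rangle=\langle\varrho_i^2\rangle-1\le C\varepsilon$ and $|\nabla\phi_i|\le C/h_T$. The Cauchy–Schwarz inequality and (5.3) thus bound the norm of the last sum by $C\sqrt\varepsilon\|\nabla v\|_T$.

(iv) Let $L=\|\nabla v\|_{L_\infty(T)}$ and subtract a constant so that $|v|\le Lh_T$. Then $|Pv|$ and $|P_*v|$ are at most $Lh_T$. The function $V$ is Lipschitz in each variable with constant $2Lh_T$, and both tensor products preserve this property. Hence $|\nabla Pv|$ and $|\nabla P_*v|$ are at most $CL$. By (5.1), the two functions agree wherever $\phi_i\ge\theta_{z_i}$ for all $i$. The rest of $T$ has measure at most $C|T|\max_i\theta_{z_i}$. □

### 5.3. Approximation in the space of corrections

Since $P_*$ uses values on faces of all dimensions, we smooth before applying it. Put $\delta_T=\min\{h_T,\delta\}$.

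**LEMMA 5.3.** *For every $v\in Y_0$ there is a Lipschitz function $\tilde v$ vanishing on $\Gamma$ such that $\|\nabla\tilde v\|\le(1+C\varepsilon)\|\nabla v\|$ and*

$$\sum_T\delta_T^{-2}\|v-\tilde v\|_T^2\le C\varepsilon^2\|\nabla v\|^2,\qquad\sum_T(\varepsilon\,\mathrm e^{-1/\varepsilon}\delta_T)^n\|\nabla\tilde v\|_{L_\infty(T)}^2\le C\|\nabla v\|^2 .$$

*Proof.* The function $H(x)=\min_T(h_T+\operatorname{dist}(x,T))$ is 1-Lipschitz on $\mathbb R^n$. A simplex touching $T$ has diameter at least $ch_T$, and every other simplex has distance at least $ch_T$ from $T$. Hence $ch_T\le H\le h_T$ on $T$. The function $\mu=\varepsilon\min\{H,\delta\}$ is thus $\varepsilon$-Lipschitz and comparable to $\varepsilon\delta_T$ on $T$.

Let $\sigma(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$ and

$$\zeta=\min\big\{1,\,(1+\varepsilon\log(\sigma/\mu))_+\big\}.$$

Then $\zeta=1$ where $\sigma\ge\mu$, $\zeta=0$ where $\sigma\le\mathrm e^{-1/\varepsilon}\mu$, and $|\nabla\zeta|\le2\varepsilon/\sigma$. Extend $v^\circ=\zeta v$ by zero. Hardy's inequality $\|v/\sigma\|\le C\|\nabla v\|$ gives

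$$\|\nabla v^\circ\|\le(1+C\varepsilon)\|\nabla v\|,\qquad\|(v-v^\circ)/\mu\|\le C\|\nabla v\| .$$

Put $r=\frac14\mathrm e^{-1/\varepsilon}\mu$, and let $\tilde v(x)$ be the mean of $v^\circ(x+r(x)b)$ over $|b|<1$. If $\sigma(x)\le r(x)$, then $\sigma\le4r$ on the ball $B(x,r(x))$, so $\tilde v(x)=0$.

For $|b|\le1$, the map $x\mapsto x+r(x)b$ is a bi-Lipschitz bijection of $\mathbb R^n$ whose derivative differs from the identity by at most $\varepsilon$. The chain rule, integration along segments and a change of variables give

$$\|\nabla\tilde v\|\le(1+C\varepsilon)\|\nabla v^\circ\|,\qquad\|(\tilde v-v^\circ)/r\|\le C\|\nabla v^\circ\| .$$

This proves the first two estimates.

Finally, $r(x)^n|\nabla\tilde v(x)|^2\le C\|\nabla v^\circ\|_{B(x,r(x))}^2$. If $x'$ lies in $U_T=\bigcup_{x\in T}B(x,r(x))$, then $h_T$ is comparable to $H(x')$ and $T\subset B(x',CH(x'))$. A comparison of volumes shows that the sets $U_T$ have bounded overlap. Summation gives the third estimate. □

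In what follows, $P$ and $P_*$ are applied element by element.

**PROPOSITION 5.4.** *For every $v\in Y_0$ there is $w\in W(\varepsilon,\delta)$ such that*

$$\|\nabla w\|\le(1+C\sqrt\varepsilon)\|\nabla v\|, \tag{5.5}$$

$$\|w-Pv\|\le C\varepsilon\delta\|\nabla v\|, \tag{5.6}$$

$$\sum_Th_T^{-2}\|w-v\|_T^2\le C\varepsilon^2\|\nabla v\|^2. \tag{5.7}$$

*Proof.* Take $w=P_*\tilde v$. On each simplex it has the required product form. By (5.1), its values on a face depend only on the values of $\tilde v$ on that face and on the operators $K_z$ of the vertices of that face. Hence $w$ is continuous and vanishes on $\Gamma$, so $w\in W(\varepsilon,\delta)$.

For every vertex $z$ of $T$, the definition of $\theta_z$ and the bound $\mathrm e^{-2/\varepsilon}\le C\varepsilon^{n+2}$ give

$$|T|\,\theta_z\le C\varepsilon^2(\delta_T/h_T)^2\,(\varepsilon\,\mathrm e^{-1/\varepsilon}\delta_T)^n .$$

Lemma 5.2(iv) and Lemma 5.3 therefore yield

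$$\sum_T\Big(\|\nabla(w-P\tilde v)\|_T^2+\delta_T^{-2}\|w-P\tilde v\|_T^2\Big)\le C\varepsilon^2\|\nabla v\|^2 .$$

Together with Lemma 5.2(iii), this proves (5.5). Since $\|P(\tilde v-v)\|_T\le C\|\tilde v-v\|_T$, we also obtain

$$\sum_T\delta_T^{-2}\|w-Pv\|_T^2\le C\varepsilon^2\|\nabla v\|^2.$$

This implies (5.6) and, with Lemma 5.2(ii), also (5.7). □

## 6. Uniform estimates for finite element approximations

We now assume that

$$\Psi(u)=\sum_T\int_Tj_T(u)\,dx, \tag{6.1}$$

where the $j_T:\mathbb R\to(-\infty,\infty]$ are proper, convex and lower semicontinuous. No relation between different $j_T$ is required. This covers piecewise constant bounds, $L_1$ costs, and controls acting only on a union of elements.

The approximations are arbitrary functions

$$y\in y^d+Y_h,\qquad u\in\mathcal U_h\ \text{ admissible}. \tag{6.2}$$

If $y^d\in Y_h$, these are the approximations of [8, Section 7]. In general, (6.2) says that the approximate adjoint state $y^d-y$ belongs to $Y_h$.

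Let $\Pi_1$ be the $L_2$ projection onto discontinuous piecewise affine functions, and put

$$\mathrm{osc}_u=\sqrt a\,\|u^d-\Pi_1u^d\| .$$

With $g_T(t)=\frac a2t^2+j_T(t)$ and $u_T=u|_T$, conjugation under the integral sign gives

$$\mathcal D(y+v,u)=\sum_T\int_TD_T(y^d-y+au^d-v)\,dx,\qquad D_T(s)=g_T(u_T)+g_T^*(s)-u_Ts. \tag{6.3}$$

Each $D_T$ is finite, convex and nonnegative.

### 6.1. Estimate in the full norm

**THEOREM 6.1.** *Assume (6.1) and (6.2). Let $a>0$, $0<\varepsilon\le1/4$ and $W=W(\varepsilon,\sqrt a)$. Then*

$$d_{Y_0}\le d_W\le(1+C\sqrt\varepsilon)\,(d_{Y_0}+2\,\mathrm{osc}_u). \tag{6.4}$$

*Consequently, for every $\tau\in H_{\rm div}$,*

$$\frac{d_W}{1+C\sqrt\varepsilon}-m-2\,\mathrm{osc}_u\le e(u)\le d_W+m. \tag{6.5}$$

*There is $\varepsilon_0>0$, depending only on $n$, $\Omega$ and the shape regularity, such that for $\varepsilon\le\varepsilon_0$*

$$\frac1{\sqrt{10}}\,\mathcal E\le\eta_W\le3\,\mathcal E+3\,\mathrm{osc}_u. \tag{6.6}$$

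*Proof.* The function $\chi=y^d-y+a\Pi_1u^d$ is affine on each simplex. For $v\in L_2(\Omega)$ put

$$F(v)^2=2\sum_T\int_TD_T(\chi-v)\,dx=2\mathcal D\big(y+v+a(u^d-\Pi_1u^d),u\big).$$

By Lemma 2.1, $F$ is Lipschitz with constant $a^{-1/2}$, and $|F(v)-\sqrt{2\mathcal D(y+v,u)}|\le\mathrm{osc}_u$.

Given $v\in Y_0$, choose $w$ by Proposition 5.4. From (5.6) with $\delta=\sqrt a$ and Lemma 5.2(i),

$$F(w)\le F(Pv)+C\varepsilon\|\nabla v\|\le(1+C\varepsilon)F(v)+C\varepsilon\|\nabla v\| .$$

Combining this with (5.5), we find

$$Q(w)\le(1+C\sqrt\varepsilon)\,\big(Q(v)+2\,\mathrm{osc}_u\big). \tag{6.7}$$

Minimization over $v$ proves (6.4). The estimates (6.5) and (6.6) now follow from Proposition 4.1. For (6.6), choose $C\sqrt{\varepsilon_0}\le1/4$ and note that $5/4+\sqrt3<3$. □

The same space can be used when the quadratic term is absent.

**PROPOSITION 6.2.** *Assume (6.1), (6.2) and $a=0$. Let the domain of every $j_T$ have length at most $B$. For $0<\varepsilon\le1/4$, $\delta>0$ and $W=W(\varepsilon,\delta)$,*

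$$d_W\le(1+C\sqrt\varepsilon)\,d_{Y_0}+C\varepsilon\delta B .$$

*Proof.* Now $D_T$ is Lipschitz with constant $B$. For $v$ and $w$ as above, (5.6) and Lemma 5.2(i) give

$$\mathcal D(y+w,u)\le(1+C\varepsilon)\mathcal D(y+v,u)+C\varepsilon\delta B\|\nabla v\| .$$

By (5.5), $Q(w)^2\le(1+C\sqrt\varepsilon)Q(v)^2+C\varepsilon\delta B\,Q(v)$. Take square roots and minimize over $v$. □

### 6.2. Accuracy of the lower bound of the cost

Equip $H^{-1}(\Omega)$ with the norm $\|\cdot\|_{-1}$ dual to $\|\nabla\cdot\|$. Let $\mathcal R_h$ be the space of functionals

$$\ell_h(\varphi)=\sum_Tc_T\int_T\varphi\,dx+\sum_Sc_S\int_S\varphi\,ds,$$

where $S$ runs through the interior $(n-1)$-faces and $c_T,c_S$ are constants. In the spirit of [12], put

$$\mathrm{osc}_f=\min_{\ell_h\in\mathcal R_h}\|f+\Delta y^d-\ell_h\|_{-1}.$$

This quantity vanishes if $f\in\mathcal U_h$ and $y^d\in Y_h$. We use the standard bubble function estimate [23]

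$$\sum_Th_T^2\|c_T\|_T^2+\sum_Sh_S\|c_S\|_S^2\le C\|\ell_h\|_{-1}^2,\qquad\ell_h\in\mathcal R_h. \tag{6.8}$$

**THEOREM 6.3.** *Under the assumptions of Theorem 6.1,*

$$0\le\Delta_W:=\bar J-\max_{w\in W}J^\ominus(y+w)\le C\sqrt\varepsilon\,E^2+\frac C{\sqrt\varepsilon}\big(\mathrm{osc}_u^2+\mathrm{osc}_f^2\big). \tag{6.9}$$

*If $\operatorname{div}\tau+u+f=0$ and $R=0$, then*

$$2\min_{w\in W}\mathcal M(y+w,u,\tau)=e(u)^2+\|\tau-\nabla y_u\|^2+2\Delta_W. \tag{6.10}$$

*Proof.* Take $v=\bar y-y$ and the corresponding $w$ of Proposition 5.4. Put $\ell(\varphi)=(\nabla(y_u-y),\nabla\varphi)$. Subtracting (3.3) at $y+v$ from (3.3) at $y+w$ gives

$$2\big(\bar J-J^\ominus(y+w)\big)=Q(w)^2-Q(v)^2+2\ell(v-w).$$

By (6.7) and $Q(v)\le E$,

$$Q(w)^2-Q(v)^2\le C\big(\sqrt\varepsilon E^2+E\,\mathrm{osc}_u+\mathrm{osc}_u^2\big).$$

We have $\|\ell\|_{-1}\le\sqrt2E$, and $\ell-(f+\Delta y^d)=u+\Delta(y-y^d)$ belongs to $\mathcal R_h$. The orthogonal projection $\ell_h$ of $\ell$ onto $\mathcal R_h$ thus satisfies $\|\ell_h\|_{-1}\le\sqrt2E$ and $\|\ell-\ell_h\|_{-1}=\mathrm{osc}_f$.

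Let $\varphi=v-w$. By (5.5), $\|\nabla\varphi\|\le CE$. The trace inequality

$$\|\varphi\|_S^2\le C\big(h_T^{-1}\|\varphi\|_T^2+\|\varphi\|_T\|\nabla\varphi\|_T\big),\qquad S\subset T,$$

and (5.7) give $\sum_Sh_S^{-1}\|\varphi\|_S^2\le C\varepsilon E^2$. From (6.8) and (5.7) we conclude that

$$|\ell(\varphi)|\le C\sqrt\varepsilon E^2+CE\,\mathrm{osc}_f.$$

Young's inequality yields (6.9).

If $\tau$ is equilibrated, then $\tau-\nabla y_u$ is orthogonal to $\nabla Y_0$, and (6.10) follows from (3.3). □

*Remark 6.1.* Since $y+W=y^d+W$, the number $\Delta_W$ does not depend on $(y,u)$. Hence $E$ in (6.9) may be replaced by its infimum over all pairs (6.2).

## 7. Optimality of the dimension

For a given mesh and $a>0$, let $\mathcal C$ be the class of problems with the following properties:

- $y^d=f=0$ and $u^d$ is piecewise affine;
- $\Psi$ is the indicator functional of box constraints with piecewise constant bounds;
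- $(y,u)=(0,0)$ minimizes $J$ over $Y_h\times\mathcal U_h$ subject to the Galerkin state equation.

We evaluate all quantities at $y=0$, $u=0$, $\tau=0$, with $R=0$. Then $m=\mathrm{osc}_u=0$, $e(0)=d_{Y_0}$ and $\mathcal E\le\sqrt3\,e(0)$. Also $2\mathcal M(w,0,\tau')\ge Q(w)^2$ for every flux $\tau'$, so a different flux cannot improve the bound.

**THEOREM 7.1.** *Let $a>0$ and $\Lambda\ge1$. Let $W\subset Y_0$ be a finite-dimensional linear space such that $d_W\le\Lambda e(0)$ for all problems in $\mathcal C$. Then*

$$\dim W\ge c\Lambda^{-4}\sum_{T:\ h_T\ge C\Lambda^4\sqrt a}\log^n(h_T/\sqrt a).$$

*Proof. Step 1: a family of problems.* Let $\kappa\in(0,1)$ be a number to be chosen below. For each $T$ fix an ordering $z_0,\dots,z_n$ of its vertices, and use the coordinates $s_i=\phi_{z_i}$, $1\le i\le n$. Consider $r_i=2^{-k_i}$, where the integer vector $k$ satisfies

$$1\le k_i\le k_1\quad(1\le i\le n),\qquad B:=(\kappa r_1h_T)^{-2}\le1/a. \tag{7.1}$$

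Put $\chi=1-\sum_is_i/r_i$. Let $u^d=\chi/a$ on $T$ and $u^d=0$ elsewhere. Impose $0\le u\le B$ on $T$ and $-B\le u\le0$ elsewhere.

Since $\int_T\chi\,dx\le0$, every admissible $u\in\mathcal U_h$ satisfies $(u^d,u)\le0$. Thus $(0,0)$ is the discrete solution, and the problem belongs to $\mathcal C$. By (6.3),

$$\mathcal D(w,0)=\int_TD(\chi-w)\,dx+\int_{\Omega\setminus T}D(w)\,dx,\qquad D(s)=\max_{0\le t\le B}\big(ts-\tfrac a2t^2\big).$$

Taking $t=0$ and $t=B/8$, and using $aB\le1$, we obtain

$$\tfrac B8\big(s-\tfrac1{16}\big)_+\le D(s)\le Bs_+. \tag{7.2}$$

*Step 2: an upper bound for the error.* The corner $\{x\in T:\chi>0\}$ has volume $\nu=|T|r_1\cdots r_n$. Define

$$v_0=\chi_+\min\Big\{1,\ \min_i\frac{s_i}{\kappa r_1}\Big\}\quad\text{on }T,$$

and extend it by zero. Then $v_0\in Y_0$. Since $r_1\le r_i$, the part of the corner on which $v_0\ne\chi$ has volume at most $C\kappa\nu$. There $|\nabla v_0|^2+D(\chi-v_0)\le CB$. On the rest of the corner, $|\nabla v_0|^2\le C\kappa^2B$ and $D(\chi-v_0)=0$. Outside the corner, the integrand of $Q(v_0)^2$ vanishes. Hence $e(0)^2\le C\kappa B\nu$.

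By assumption, some $w\in W$ satisfies

$$\|\nabla w\|^2+2\mathcal D(w,0)\le C\Lambda^2\kappa B\nu. \tag{7.3}$$

*Step 3: the correction varies across a face.* Let $T'$ be the neighbor of $T$ across the face $s_1=0$. We extend the coordinates to $T'$ by keeping $s_i=\phi_{z_i}$ for $i\ge2$ and letting $-s_1$ be the barycentric coordinate of the vertex opposite to the common face. For $v\in Y_0$, let $\hat v$ denote $v|_{T\cup T'}$ in these coordinates. If the face lies on $\Gamma$, put $T'=\emptyset$ and $\hat v=0$ for $s_1<0$. In both cases $\hat v$ is an $H^1$ function on the double reference simplex, and

$$h_T^{n-2}\int|\partial_1\hat v|^2\,ds\le C\|\nabla v\|_{T\cup T'}^2. \tag{7.4}$$

Let $I_i=[r_i/(4n),r_i/(2n)]$ and $Z=I_1\times\dots\times I_n$, and let $Z'$ be the mirror image of $Z$ in $s_1=0$. On $Z$ we have $\chi\ge1/2$. The image of $Z$ in $T$ has volume at least $c\nu$, and so has the image of $Z'$ in $T'$ if $T'\ne\emptyset$. By (7.2) and (7.3),

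$$\operatorname{mean}_Z\hat w\ge\tfrac12-\tfrac1{16}-C\Lambda^2\kappa,\qquad\operatorname{mean}_{Z'}\hat w\le\tfrac1{16}+C\Lambda^2\kappa .$$

Choose $\kappa=c\Lambda^{-2}$ so small that the two means differ by at least $1/4$. Their difference equals $\int g_k\,\partial_1\hat w\,ds$, where

$$g_k(s)=|Z|^{-1}\,\big|\{t\in I_1:t>|s_1|\}\big|\prod_{i\ge2}\mathbf 1_{I_i}(s_i).$$

Put $\hat g_k=(r_2\cdots r_n/r_1)^{1/2}g_k$ and

$$\ell_{T,k}(v)=h_T^{n/2-1}\int\hat g_k\,\partial_1\hat v\,ds .$$

Then $\ell_{T,k}(w)^2\ge\frac1{16}h_T^{n-2}r_2\cdots r_n/r_1$, whereas (7.3) gives $\|\nabla w\|^2\le C\Lambda^4h_T^{n-2}r_2\cdots r_n/r_1$. The restriction of $\ell_{T,k}$ to $(W,\|\nabla\cdot\|)$ therefore has squared norm at least $c\Lambda^{-4}$.

*Step 4: counting.* We have $0\le g_k\le C/(r_2\cdots r_n)$, and $g_k=0$ for $|s_1|>r_1$. Thus $\int\hat g_k\hat g_{k'}\,ds$ vanishes unless $k_i=k_i'$ for all $i\ge2$, and in that case it is at most $C2^{-|k_1-k_1'|/2}$. The Gram matrix of the $\hat g_k$ has bounded row sums, hence bounded norm. With (7.4), this gives

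$$\sum_{T,k}\ell_{T,k}(v)^2\le C\|\nabla v\|^2\qquad\text{for all }v\in Y_0 .$$

Summing over an orthonormal basis of $W$, we obtain $c\Lambda^{-4}\,\#\{(T,k)\}\le C\dim W$.

Condition (7.1) admits all $k_1\le N_T:=\lfloor\log_2(\kappa h_T/\sqrt a)\rfloor$. If $h_T\ge4\kappa^{-2}\sqrt a$, then $N_T\ge\frac12\log_2(h_T/\sqrt a)$, and the number of vectors $k$ is $\sum_{k_1=1}^{N_T}k_1^{n-1}\ge N_T^n/n$. This proves the assertion. □

**COROLLARY 7.2.** *Let $h_T\ge C\sqrt a>0$ for all $T$, with $C$ sufficiently large. Consider the linear spaces $W$ for which (6.6) holds for all data with (6.1), all pairs (6.2) and all fluxes. Their smallest dimension is bounded above and below by constant multiples of $\sum_T\log^n(h_T/\sqrt a)$.*

*Proof.* The upper bound is Theorem 6.1 with Lemma 5.1. The lower bound is Theorem 7.1 with $\Lambda=3\sqrt3$. □

## 8. Practical implementation

The bounds (4.1) hold for every $w$ and $\tau$. An inexact minimization therefore affects only their efficiency. The constants $C$ and $\varepsilon_0$ do not enter these bounds. We have not evaluated them, and we report no numerical experiments.

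The choice of $\tau$ is a linear problem that involves neither $a$ nor $\Psi$. Let $n\in\{2,3\}$ and $y^d\in Y_h$, and let $\Pi_0$ be the projection onto $\mathcal U_h$. Minimize $\|\tau-\nabla y\|$ over the lowest order Raviart–Thomas fields with $\operatorname{div}\tau=-(u+\Pi_0f)$. The Poincaré inequality on convex sets allows the choice

$$R^2=\pi^{-2}\sum_Th_T^2\|f-\Pi_0f\|_T^2.$$

By [6], the best approximation error of $\nabla y_u$ by such fields is at most $C$ times the sum of $R$ and its unconstrained elementwise best approximation error. Since $\nabla y$ is piecewise constant, it follows that $m\le C(\|\nabla(y_u-y)\|+R)$. Under the assumptions of (6.6), we obtain

$$E/\sqrt{10}\le\eta_W\le C(E+R+\mathrm{osc}_u),$$

which contains only the error of $(y,u)$ and data oscillation.

The logarithmically many unknowns can be confined to vertex patches, leaving one global unknown per interior vertex. Assume (6.1) and (6.2), let $W=W(\varepsilon,\delta)$, and write $D(x,v)$ for the integrand in (6.3). For $t\in\mathbb R$ define

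$$\Theta_z(t)=\min_{w\in W|_{\omega_z}}\Big\{\|\nabla w\|_{\omega_z}^2+h_z^{-2}\|w-t\|_{\omega_z}^2+2\int_{\omega_z}\phi_zD(x,w)\,dx\Big\}.$$

**PROPOSITION 8.1.** *Let $v_h$ minimize $\|\nabla v_h\|^2+\sum_z\Theta_z(v_h(z))$ over $Y_h$, and let $w_z$ realize $\Theta_z(v_h(z))$. Then $w^\circ=\sum_z\phi_zw_z$ belongs to $Y_0$ and satisfies $Q(w^\circ)\le Cd_W$.*

*Proof.* Each $w_z$ vanishes on $\Gamma\cap\omega_z$, so $w^\circ\in Y_0$. Let $\Theta$ be the minimal value of the problem for $v_h$. Convexity gives $D(x,w^\circ)\le\sum_z\phi_zD(x,w_z)$. The representation $w^\circ=v_h+\sum_z\phi_z(w_z-v_h(z))$ gives $\|\nabla w^\circ\|^2\le C\Theta$. Hence $Q(w^\circ)^2\le C\Theta$.

To bound $\Theta$, use on every patch the minimizer $w$ that defines $d_W$, and use its Scott–Zhang interpolant $Iw\in Y_h$ in place of $v_h$. By [20],

$$\|\nabla Iw\|^2+\sum_zh_z^{-2}\|w-Iw\|_{\omega_z}^2\le C\|\nabla w\|^2.$$

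Also $\|Iw-Iw(z)\|_{\omega_z}\le Ch_z\|\nabla Iw\|_{\omega_z}$. Since $\sum_z\phi_z=1$, we conclude that $\Theta\le Cd_W^2$. □

The gluing of local problems by a partition of unity is classical for linear equations, see [7, 21]. Here it is compatible with the constraints because it forms convex combinations.

## References

[1] M. Ainsworth and T. Vejchodský, *Fully computable robust a posteriori error bounds for singularly perturbed reaction-diffusion problems*, Numer. Math. 119 (2011), 219–243.

[2] S. Bartels and A. Kaltenbach, *Exact a posteriori error control for variational problems via convex duality and explicit flux reconstruction*, arXiv:2402.06429.

[3] V. I. Burenkov, *Sobolev Spaces on Domains*, Teubner, Stuttgart, 1998.

[4] Z. Chen and R. H. Nochetto, *Residual type a posteriori error estimates for elliptic obstacle problems*, Numer. Math. 84 (2000), 527–548.

[5] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

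[6] A. Ern, T. Gudi, I. Smears, and M. Vohralík, *Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal hp approximation estimates in H(div)*, IMA J. Numer. Anal. 42 (2022), 1023–1049.

[7] C. Carstensen and S. A. Funken, *Fully reliable localized error control in the FEM*, SIAM J. Sci. Comput. 21 (1999/2000), 1465–1484.

[8] A. Gaevskaya, R. H. W. Hoppe, and S. Repin, *Functional approach to a posteriori error estimation for elliptic optimal control problems with distributed control*, J. Math. Sci. 144 (2007), 4535–4547; Preprint 012/2007, Universität Augsburg.

[9] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *A posteriori error analysis for optimization with PDE constraints*, arXiv:2503.13170.

[10] P. A. Gazca-Orozco, *Bregman divergences and error control via convex duality*, arXiv:2606.05088.

[11] T. N. T. Goodman and A. Sharma, *A Bernstein type operator on the simplex*, Math. Balkanica 5 (1991), 129–145.

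[12] C. Kreuzer and A. Veeser, *Oscillation in a posteriori error estimation*, Numer. Math. 148 (2021), 43–78.

[13] K. Kohls, A. Rösch, and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim. 52 (2014), 1832–1861.

[14] O. Mali, *Error estimates for a class of elliptic optimal control problems*, Numer. Funct. Anal. Optim. 38 (2017), 58–79.

[15] J. M. Melenk, *hp-Finite Element Methods for Singular Perturbations*, Lecture Notes in Math. 1796, Springer, Berlin, 2002.

[16] R. H. Nochetto and L. B. Wahlbin, *Positivity preserving finite element approximation*, Math. Comp. 71 (2002), 1405–1419.

[17] S. Repin, *A posteriori error estimation for variational problems with uniformly convex functionals*, Math. Comp. 69 (2000), 481–500.

[18] S. Repin, *A Posteriori Estimates for Partial Differential Equations*, de Gruyter, Berlin, 2008.

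[19] S. Repin and J. Valdman, *Error identities for variational problems with obstacles*, arXiv:1702.08689.

[20] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990), 483–493.

[21] I. Babuška and W. C. Rheinboldt, *Error estimates for adaptive finite element computations*, SIAM J. Numer. Anal. 15 (1978), 736–754.

[22] R. Verfürth, *Robust a posteriori error estimators for a singularly perturbed reaction-diffusion equation*, Numer. Math. 78 (1998), 479–493.

[23] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, Oxford, 2013.

[24] M. Walloth, *Residual-type a posteriori estimators for a singularly perturbed reaction-diffusion variational inequality – reliability, efficiency and robustness*, arXiv:1812.01957.

[25] M. Wolfmayr, *A note on functional a posteriori estimates for elliptic optimal control problems*, arXiv:1506.00306.
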